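# The Gap between Minimum Norm and Minimum Frobenius Norm Models with Fewer than $2n$ Sample Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hare, and Roberts exhibited sample sets on which the minimum norm (MN) and minimum Frobenius norm (MFN) quadratic models always coincide. If the $m$ sample directions span $\mathbb R^n$, this requires $m\ge2n$. We determine how close the models can be with $m=2n-k$ spanning directions, $1\le k\le n$. The gap is the Frobenius distance between the model Hessians per unit of MN gradient. For directions of common length $\Delta$, the least root-mean-square gap over gradient directions is exactly $\frac\Delta2(k/n)^{1/2}$, and we classify all minimizers. The least worst-case gap for such directions has the different order $\Delta(k/n)^{1/4}$. For directions of arbitrary lengths, scaled so that their matrix has smallest singular value one, it has order $(k/n)^{1/2}$. Our method also shows that mixing forward and central differences estimates the gradient of a quadratic optimally: exactly for Gaussian Hessians and samples on a sphere, and within a factor of two among deterministic methods for Frobenius-bounded Hessians and bounded noise.

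## 1 Introduction

Model-based derivative-free optimization (DFO) replaces the objective by a model built from function values. When evaluations are expensive, there are usually too few values to determine a quadratic, and a selection rule is needed. Two standard rules give the minimum norm (MN) model [5] and the minimum Frobenius norm (MFN) model [4].

Chen, Hare, and Roberts [3] compare these with the quadratic generalized simplex derivative (QS) model [2]. They show that the MN and MFN models coincide on certain structured sample sets, where the interpolation conditions separate the gradient from the Hessian [3, Sec. 5]. On other poised sets, their bound on the MN Hessian involves a bound on $\|\nabla f\|$ [3, Sec. 3.2]. A dimension count shows that exact separation needs $m\ge2n$ directions if these span $\mathbb R^n$. It does not say how well separation can be approximated with fewer directions. This paper answers that question.

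Both the gap between the models and the dependence on $\|\nabla f\|$ are governed by one linear map $K_Y$, determined by the sample set $Y$:
$$\nabla^2_{\rm MN}f(x^0;Y)-\nabla^2_{\rm MFN}f(x^0;Y)=K_Y^*\,\nabla_{\rm MN}f(x^0;Y).$$
Our main contribution is to minimize the size of $K_Y$ over sample sets with $m=2n-k$ spanning directions, $1\le k\le n$. In the following table, $D^Y$ is the matrix of directions.

| Directions | Quantity | Infimum over $Y$ | Theorem |
|---|---|---|---|
| common length $\Delta$ | $\lVert K_Y\rVert_F$ | exactly $\frac\Delta2\sqrt k$ | 8 |
| common length $\Delta$ | $\lVert K_Y\rVert$ | between $\frac14$ and $\frac1{\sqrt2}$ times $\Delta(k/n)^{1/4}$ | 11 |
| arbitrary lengths | $\lVert K_Y\rVert\,\lVert (D^Y)^\dagger\rVert$ | between $\frac1{\sqrt8}$ and $\frac1{\sqrt2}$ times $(k/n)^{1/2}$ | 13 |

Coordinate sample sets attain the first bound, and Theorem 9 lists all sets that do. Coordinate sets are far from attaining the second when $k\ll n$. For $m=2n-1$ they give $\|K_Y\|=\Delta/2$, whereas slightly tilted directions give the optimal order $\Delta n^{-1/4}$.

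We also obtain lower bounds for adaptive gradient estimation on quadratics (Corollary 10 and Theorem 16). They show that mixed forward and central differences are optimal for every $n\le m<2n$, in the two settings stated in the abstract.

Weighted versions of the MN objective were studied by Powell [10] and by Zhang [12], who proves convergence to an MFN model as the weight vanishes. Upper bounds for finite difference and interpolation gradients appear in [1, 6]. Lengyel et al. [9] optimize the sample set when $m=n$ and the Hessian is known. For $m=n$, our first bound follows from Oppenheim's determinant inequality [7]. We know of no earlier version of these bounds for $n<m<2n$.

Our main tool replaces unit vectors by matrices built from anticommuting involutions, a device used by Tsirelson [11]. We combine it with an eigenspace dimension count, as in Huang's proof of the sensitivity conjecture [8].

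Section 2 defines $K_Y$ and presents the constructions. Sections 3 and 4 prove the mean-square and worst-case bounds for directions of common length. Section 5 treats arbitrary lengths, and Section 6 concludes.

## 2 Notation and Background

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. The space $S_n(\mathbb R)$ of symmetric matrices carries the Frobenius inner product. For a linear map between Euclidean spaces, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $*$ and $\dagger$ denote the adjoint and pseudoinverse. The Kronecker product is $\otimes$.

A sample set is $Y=\{x^0,x^0+d^i:i\in[m]\}$, where the directions $d^i$ are distinct and non-zero. We put $D^Y=[d^1\cdots d^m]$ and
$$k:=2n-m,\qquad q_{\alpha,H}(x^0+d):=\alpha^\top d+\tfrac12d^\top Hd .$$

**Assumption 1.** The matrix $D^Y$ has full row rank.

**Assumption 2.** All directions have the same length $\Delta$.

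### 2.2 The models and the coupling operator

We call $f$ *admissible* if some quadratic interpolates it on $Y$. If Assumption 1 holds and every $f$ is admissible, then $Y$ is poised for MFN interpolation.

**Definition 1.** Suppose that Assumption 1 holds, $f$ is admissible, and $w\ge0$. We denote by $(\alpha_w,H_w)$ the solution of
$$\min_{\alpha\in\mathbb R^n,\ H\in S_n(\mathbb R)}\ w\|\alpha\|^2+\|H\|_F^2\quad\text{s.t.}\quad q_{\alpha,H}=f-f(x^0)\ \text{ on }Y .$$
The case $w=1$ gives the gradient and Hessian of the MN model, and $w=0$ gives those of the MFN model.

The solution is unique because the constraints determine $\alpha$ from $H$. It is linear in the data.

**Definition 2.** The *coupling operator* $K_Y:S_n(\mathbb R)\to\mathbb R^n$ maps $B$ to the MFN gradient of $q_{0,B}$. A *gradient formula* on $Y$ is a matrix $C=[c^1\cdots c^m]$ with $\sum_id^i(c^i)^\top=I_n$. For such a matrix, we define
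$$K_CB=\tfrac12\sum_i\big((d^i)^\top Bd^i\big)c^i,\qquad\text{so that}\qquad K_C^*z=\tfrac12\sum_i(z^\top c^i)\,d^i(d^i)^\top. \tag{1}$$

The estimate $\sum_i(f(x^0+d^i)-f(x^0))c^i$ is exact on linear functions, and its error on $q_{g,B}$ is $K_CB$. Every QS gradient that is exact on linear functions has this form.

**Lemma 3.** *Suppose that Assumption 1 holds. Let $P$ be the orthogonal projection onto the space $\mathcal Z$ of Hessians of quadratics vanishing on $Y$.*

*(i) Every gradient formula satisfies $K_Y=K_CP$, and some gradient formula satisfies $K_Y=K_C$.*

*(ii) For every admissible $f$ and every $w\ge0$,*
$$H_w-H_0=wK_Y^*\alpha_w,\qquad \alpha_w=(I_n+wK_YK_Y^*)^{-1}\alpha_0. \tag{2}$$

*Proof.* The Hessians of the interpolants of $q_{0,B}$ form the set $B+\mathcal Z$, so its MFN Hessian is $B-PB$. The interpolation conditions then read
$$(d^i)^\top K_YB=\tfrac12(d^i)^\top(PB)d^i,\qquad i\in[m].$$
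Multiplying by $c^i$ and summing gives $K_Y=K_CP$. The MFN gradient is linear in the data and exact on linear functions. Any linear extension of it to all data in $\mathbb R^m$ is therefore a gradient formula with $K_C=K_Y$.

The interpolants of $f$ have coefficients $(\alpha_0-K_YZ,\,H_0+Z)$ with $Z\in\mathcal Z$, and $H_0\perp\mathcal Z$. We therefore minimize $w\|\alpha_0-K_YZ\|^2+\|Z\|_F^2$ over $\mathcal Z$. Since $K_Y=K_YP$, the optimality condition is $Z=wK_Y^*(\alpha_0-K_YZ)$, which gives (2). ∎

**Remark 4.** For a linear function with gradient $g$, we have $(\alpha_0,H_0)=(g,0)$. Hence $\alpha_1$ can be any vector, and
$$\|K_Y\|=\max_{f:\ \alpha_1\ne0}\frac{\|H_1-H_0\|_F}{\|\alpha_1\|}.$$
Similarly, $\|K_Y\|_F^2/n$ is the mean of $\|H_1-H_0\|_F^2$ when $\alpha_1$ is uniform on the unit sphere. The models coincide for all admissible $f$ if and only if $K_Y=0$.

By Lemma 3(i), lower bounds on either norm of $K_Y$ also hold for every $K_C$. Scaling all directions by $s>0$ multiplies $K_Y$ by $s$, so we take $\Delta=1$ in the examples and in the proofs of Theorems 8, 9, and 11.

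### 2.3 Examples

Let $1\le k\le n$.

**Example 5.** Take the coordinate directions $e^1,\dots,e^n$ and $-e^{k+1},\dots,-e^n$. The MFN gradient consists of $k$ forward differences and $n-k$ central differences. Thus
$$K_YB=\tfrac12(B_{11},\dots,B_{kk},0,\dots,0)^\top,\qquad \|K_Y\|_F=\tfrac12\sqrt k,\qquad\|K_Y\|=\tfrac12 .$$

The next example spreads this error over all directions.

**Example 6.** There are two sample sets with $2n-k$ directions, both poised for MFN interpolation and satisfying $\|(D^Y)^\dagger\|\le1$, with the following properties.

(a) In the first, all directions have length one and $\|K_Y\|^2\le\frac12\sqrt{k/n}$.

(b) In the second, the longest direction has length one and $\|K_Y\|^2\le\frac12\,k/n$.

*Proof.* Split $\mathbb R^n$ into $k$ orthogonal blocks, each of dimension $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. A block of dimension $p+1$ will receive $2p+1$ directions, for a total of $2n-k$. We choose a gradient formula within each block. By (1) and Lemma 3(i), it suffices to bound $\|K_C\|$ block by block.

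In a block with $p=0$, take one unit vector. Then $\|K_C\|^2=1/4$. This satisfies both bounds, since such a block occurs only if $n<2k$.

In a block with $p\ge1$, take an orthonormal basis $y^0,\dots,y^p$ and the directions
$$\ell y^0,\qquad \beta y^0\pm\eta y^j\quad(j\in[p]),\qquad\text{where }\eta=\sqrt{1-\beta^2}.$$
In these coordinates, the monomials $x_0,x_j,x_j^2$ fit arbitrary data on the block. They vanish at the origin and on the other blocks, so $Y$ is poised. On the block, $D^Y(D^Y)^\top$ has eigenvalues $\ell^2+2p\beta^2$ and $2\eta^2$. Both are at least one for the choices below.

For $j\in[p]$, estimate the derivative along $y^j$ by the difference of the two values in the $j$-th pair, divided by $2\eta$. Then
$$2K_C^*y^j=\beta\big(y^0(y^j)^\top+y^j(y^0)^\top\big),$$
which has squared norm $2\beta^2$.

For (a), take $\ell=1$ and $\beta^2=1/(1+\sqrt p)$. Estimate the derivative along $y^0$ by subtracting $f(x^0)$ from the mean of the $2p$ paired values and dividing by $\beta$. Then
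$$2K_C^*y^0=\beta y^0(y^0)^\top+\frac{\eta^2}{p\beta}\sum_{j=1}^py^j(y^j)^\top .$$
Since $\eta^2=\sqrt p\,\beta^2$, this matrix also has squared norm $2\beta^2$.

For (b), take $\ell=\beta=(2p+1)^{-1/2}$ and use the forward difference along $\ell y^0$. Then $2K_C^*y^0=\beta y^0(y^0)^\top$.

In both cases the matrices $K_C^*y^0,\dots,K_C^*y^p$ are mutually orthogonal, so $\|K_C\|^2=\beta^2/2$. The bounds follow because $(1+\sqrt p)^2$ and $2p+1$ are both at least $p+2>n/k$. ∎

## 3 The exact mean-square gap

In this section, we show that Example 5 minimizes $\|K_Y\|_F$ under Assumptions 1 and 2, and we find all other minimizers.

### 3.1 The lower bound

For $r\ge1$, put $N=2^r$ and
$$\gamma_a=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(a-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(r-a)},\qquad a\in[r].$$
These symmetric matrices satisfy $\gamma_a^2=I_N$ and $\gamma_a\gamma_b=-\gamma_b\gamma_a$ for $a\ne b$. Hence $\gamma(s):=\sum_as_a\gamma_a$ satisfies $\gamma(s)^2=\|s\|^2I_N$. The matrices $I_N$, $\gamma_a$, and $\gamma_a\gamma_b$ $(a<b)$ are signed permutation matrices with disjoint supports. They are therefore mutually orthogonal, each with squared Frobenius norm $N$.

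We also use Schur's inequality [7]: the squared moduli of the eigenvalues of a square matrix $X$ sum to at most $\|X\|_F^2$, with equality if and only if $X$ is normal.

**Lemma 7.** *Suppose that $\sum_{i=1}^mu^i(v^i)^\top=I_n$ and that $s^1,\dots,s^m\in\mathbb R^r$ are unit vectors. Put $T_a=\sum_is^i_a\,u^i(v^i)^\top$. Then*
$$\sum_{a=1}^r\|T_a\|_F^2\ge2n-m .$$

*Proof.* Define
$$X=\sum_aT_a\otimes\gamma_a=\sum_iu^i(v^i)^\top\otimes\gamma(s^i),\qquad A_i=(u^i)^\top\otimes I_N,$$
and
$$E_\pm=\{\xi\in\mathbb R^{nN}:\gamma(s^i)A_i\xi=\pm A_i\xi\ \text{ for all }i\}.$$
Each $\gamma(s^i)$ is a symmetric involution, so the ranks of $\gamma(s^i)-I_N$ and $\gamma(s^i)+I_N$ sum to $N$. Counting the constraints defining $E_+$ and $E_-$ gives
$$\dim E_++\dim E_-\ge(2n-m)N. \tag{3}$$
For $\xi\in E_\pm$, we have
$$X^\top\xi=\sum_i(v^i\otimes I_N)\gamma(s^i)A_i\xi=\pm\sum_i\big(v^i(u^i)^\top\otimes I_N\big)\xi=\pm\xi. \tag{4}$$
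Schur's inequality now gives $N\sum_a\|T_a\|_F^2=\|X\|_F^2\ge(2n-m)N$. ∎

From now on, fix a gradient formula with $K_C=K_Y$, take $r=n$, and set
$$T_a=\sum_id^i_a\,d^i(c^i)^\top,\qquad X=\sum_aT_a\otimes\gamma_a .$$
By (1), $T_az$ is the $a$-th column of $2K_Y^*z$. Therefore,
$$\sum_a\|T_az\|^2=4\|K_Y^*z\|_F^2,\qquad\sum_a\|T_a\|_F^2=4\|K_Y\|_F^2. \tag{5}$$
Moreover,
$$X^2=M\otimes I_N+Q,\qquad M:=\sum_aT_a^2,\qquad Q:=\sum_{a<b}(T_aT_b-T_bT_a)\otimes\gamma_a\gamma_b. \tag{6}$$

**Theorem 8.** *Suppose that Assumptions 1 and 2 hold. Then*
$$\|K_Y\|_F^2\ge\frac{2n-m}{4}\,\Delta^2 .$$

*Proof.* Apply Lemma 7 with $u^i=s^i=d^i$ and $v^i=c^i$, and use (5). ∎

### 3.2 The optimal sample sets

**Theorem 9.** *Suppose that Assumptions 1 and 2 hold and $m\le2n$. Equality holds in Theorem 8 if and only if the directions split into groups with mutually orthogonal spans, each of one of the following types:*

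*(a) a single vector;*

*(b) the vertices of a regular simplex centered at the origin;*

*(c) a set $\{\pm y^1,\dots,\pm y^p\}$ with $y^1,\dots,y^p$ linearly independent.*

*Proof.* Suppose first that the directions split in this way. On a group spanning $p$ dimensions, define a gradient formula as follows. Take $\tilde c^i=d^i$ in case (a) and $\tilde c^i=\frac p{p+1}d^i$ in case (b). In case (c), take $\pm\frac12$ times the dual basis. The contributions of the three types to
$$4\|K_{\tilde C}\|_F^2=\sum_{i,j}\big((d^i)^\top d^j\big)^2(\tilde c^i)^\top\tilde c^j$$
are $1$, $p-1$, and $0$. Each equals $2p$ minus the size of the group, so they sum to $2n-m$. Lemma 3(i) and Theorem 8 give equality.

Conversely, suppose that equality holds.

*Step 1: a commutative product.* Equality holds in (3) and in Schur's inequality. Thus $X$ is normal with eigenvalues in $\{0,\pm1\}$. It follows that $X$ is symmetric, with column space $E_+\oplus E_-$, and that every $T_a$ is symmetric. The form
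$$t(x,y,z):=\sum_ax_a\,y^\top T_az=\sum_i(x^\top d^i)(y^\top d^i)(z^\top c^i)$$
is then symmetric in all three arguments. Define $x\diamond y$ by $z^\top(x\diamond y)=t(x,y,z)$.

On $E_+\oplus E_-$ we have $\gamma(d^i)A_i\xi=A_iX\xi$. Hence $\gamma(d^i)A_iX=A_iX^2$. Comparing the coefficients of $I_N$ gives
$$d^i\diamond d^i=Md^i .$$
Comparing the coefficients of $\gamma_a\gamma_b$ and multiplying by $d^j$ gives
$$d^i_a(d^i\diamond d^j)_b-d^i_b(d^i\diamond d^j)_a=(d^i)^\top(T_aT_b-T_bT_a)d^j .$$
The right-hand side changes sign when $i$ and $j$ are exchanged. Adding the two identities shows that
$$d^i\diamond d^j\ \text{ is a multiple of }\ d^i+d^j\quad\text{whenever }d^i+d^j\ne0. \tag{7}$$
In particular, $Md^i=d^i\diamond d^i=\tau_id^i$ for some scalars $\tau_i$.

*Step 2: orthogonal groups.* Put $g_{ij}=(d^i)^\top d^j$, and join distinct indices $i,j$ when $g_{ij}\ne0$. Different connected components have orthogonal spans. Fix a component $J$, with span $V$ of dimension $p$. Since $M$ is symmetric, $\tau_i$ has a common value $\tau$ on $J$.

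Projecting the identity $\sum_id^i(c^i)^\top z=z$ onto $V$ gives
$$\sum_{i\in J}(z^\top c^i)d^i=z\qquad(z\in V). \tag{8}$$
Apply Lemma 7 in $V$, with the $c^i$ replaced by their projections onto $V$. It shows that the restriction of $t$ to $V^3$ has squared Frobenius norm at least $2p-|J|$. These bounds sum over the components to $2n-m$, which is the squared norm of $t$. Each of them is therefore an equality.

*Step 3: the case $\tau=0$.* Here $M=\sum_aT_a^\top T_a$ vanishes on $V$. Hence $t$ vanishes on $V^3$, and $|J|=2p$. By (8), the vectors $(z^\top c^i)_{i\in J}$ with $z\in V$ form a $p$-dimensional space. Each is a linear relation among the matrices $d^i(d^i)^\top$, $i\in J$. These matrices therefore span at most $p$ dimensions.

Choose a basis $y^1,\dots,y^p$ of $V$ among the directions. The matrices $y^l(y^l)^\top$ are independent, so every $d^i(d^i)^\top$ with $i\in J$ is a combination of them. Such a combination has rank one only if it has one non-zero coefficient. Thus each of the $2p$ directions is some $\pm y^l$, which is case (c).

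*Step 4: the case $\tau\ne0$.* The component contains no opposite directions, since $d\diamond d=(-d)\diamond(-d)$ would give $\tau d=-\tau d$. Thus $|g_{ij}|<1$ for distinct $i,j\in J$. Taking the inner product with $d^i$ identifies the multiple in (7):
$$d^i\diamond d^j=\frac{\tau g_{ij}}{1+g_{ij}}(d^i+d^j).$$
Let $g_1,g_2,g_3$ be the inner products among three distinct directions in the component, in any order. Symmetry of $t$ gives
$$\frac{g_1(g_2+g_3)}{1+g_1}=\frac{g_2(g_1+g_3)}{1+g_2},\qquad\text{that is,}\qquad(g_1-g_2)(g_3-g_1g_2)=0 .$$
Suppose that $g_1$ is non-zero and has the largest modulus. Then $g_1\ne g_2g_3$, so a permutation of this identity gives $g_2=g_3$. The identity itself then gives $g_2\in\{0,g_1\}$.

Consequently, if two of the three inner products are non-zero, all three are equal. By connectivity, all $g_{ij}$ with distinct $i,j\in J$ have a common value $g\ne0$.

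If $|J|=1$, we have case (a). Otherwise, suppose that the directions in $J$ are linearly independent. Then (8) gives $(c^l)^\top d^j=\delta_{lj}$ for $l,j\in J$. For distinct $i,j\in J$, this yields
$$g^2=t(d^i,d^i,d^j)=t(d^i,d^j,d^i)=g,$$
contradicting $0<|g|<1$. The Gram matrix is therefore singular, which forces $g=-1/(|J|-1)$. This is case (b). ∎

### 3.3 Adaptive sampling

The value in Theorem 8 cannot be improved by choosing the points adaptively or by using a nonlinear estimate.

**Corollary 10.** *Let $n\le m<2n$, and let $f=q_{g,B}$, where $B$ is a standard Gaussian element of $S_n(\mathbb R)$. Consider all measurable, possibly adaptive and randomized, methods that evaluate $f$ at $x^0$ and at no more than $m$ points at distance $\Delta$ from $x^0$. If $\hat g$ denotes the output, then*
$$\min_{\rm methods}\ \sup_{g\in\mathbb R^n}\ \mathbb E\|\hat g-g\|^2=\frac{2n-m}{4}\,\Delta^2 .$$

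*Proof.* Example 5, scaled by $\Delta$, attains $s:=k\Delta^2/4$.

For the lower bound, draw $g\sim\mathcal N(0,w^{-1}I_n)$ independently of $B$, and fix the random seed of the method. Each query is determined by earlier answers. Thus conditioning on the history amounts to conditioning on the interpolation equations on the resulting set $Y$.

If $D^Y$ does not have full row rank, one component of $g$ is unobserved and has variance $1/w$. Otherwise, the conditional law of $(g,B)$ is that of $(\alpha_w-K_YZ,\,H_w+Z)$, where $Z\in\mathcal Z$ has density proportional to
$$\exp\big(-\tfrac12(w\|K_YZ\|^2+\|Z\|_F^2)\big).$$
Let $\sigma_j$ be the singular values of $K_Y$. By Theorem 8, the conditional covariance of $g$ has trace
$$\sum_j\frac{\sigma_j^2}{1+w\sigma_j^2}\ge\frac{\|K_Y\|_F^2}{1+w\|K_Y\|_F^2}\ge\frac{s}{1+ws}.$$
In both cases, the conditional mean-square error is at least $s/(1+ws)$. Let $w\to0$. ∎

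## 4 The worst-case gap

Theorem 8 gives $\|K_Y\|\ge\frac\Delta2(k/n)^{1/2}$, while Example 6(a) achieves order $\Delta(k/n)^{1/4}$. We now show that the example has the right order. The proof builds an approximate inverse of $I-X$, whose accuracy is limited by the dimension count (3).

**Theorem 11.** *Suppose that Assumptions 1 and 2 hold and $k=2n-m\ge1$. Then*
$$\|K_Y\|\,\|K_Y\|_F\ge\frac{\Delta^2}{16}\sqrt k\qquad\text{and}\qquad\|K_Y\|\ge\frac\Delta4\Big(\frac kn\Big)^{1/4}.$$
*For all $1\le k\le n$, some poised sample set of this kind satisfies $\|K_Y\|\le\frac{\Delta}{\sqrt2}(k/n)^{1/4}$.*

*Proof.* The last statement is Example 6(a). For the lower bounds, put $\kappa=4\|K_Y\|^2$ and $\nu=4\|K_Y\|_F^2$. By (5), every $n\times n$ matrix $A$ satisfies
$$\sum_a\|T_aA\|_F^2\le\kappa\|A\|_F^2. \tag{9}$$

Replacing every $\gamma_a$ by $-\gamma_a$ if necessary, we may assume from (3) that $\dim E_+\ge kN/2$. By (4), $\xi^\top(I-X)=0$ for $\xi\in E_+$. Hence, for every $nN\times nN$ matrix $R$,
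$$\|I-(I-X)R\|_F^2\ge kN/2. \tag{10}$$

Let $W$ be the truncated pseudoinverse of $I_n-M$ that inverts only the singular values at least $2/3$. Then $\|W\|\le3/2$, and
$$\Pi:=I_n-(I_n-M)W$$
is an orthogonal projection. Its rank $h$ is the number of remaining singular values.

On the span of the corresponding right singular vectors, $\|Mv\|\ge\|v\|/3$. Thus $M$ has at least $h$ singular values that are at least $1/3$. The nuclear norm of $M=\sum_aT_a^2$ is at most $\sum_a\|T_a\|_F^2=\nu$. Therefore $h\le3\nu$.

Identify $n\times n$ matrices with their Kronecker products with $I_N$, and choose $R=I+MW+XW$. Using (6), we obtain
$$I-(I-X)R=X\Pi+QW .$$
The two terms are orthogonal, since the first involves only the $\gamma_a$ and the second only the $\gamma_a\gamma_b$ with $a<b$. By (9),
$$\|X\Pi\|_F^2=N\sum_a\|T_a\Pi\|_F^2\le N\kappa h\le3N\kappa\nu$$
and
$$\|QW\|_F^2\le\tfrac94N\sum_{a<b}\|T_aT_b-T_bT_a\|_F^2\le\tfrac92N\sum_{a,b}\|T_aT_b\|_F^2\le\tfrac92N\kappa\nu .$$
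Substituting into (10) gives $k\le15\kappa\nu=240\|K_Y\|^2\|K_Y\|_F^2$, which proves the first inequality. The second follows from $\|K_Y\|_F\le\sqrt n\,\|K_Y\|$. ∎

**Remark 12.** When $k\ll n$, the two norms cannot be minimized together. Every set attaining equality in Theorem 8 with $k\ge1$ has $\|K_Y\|\ge\Delta/8$. Conversely, a set with $\|K_Y\|$ of the optimal order has $\|K_Y\|_F$ of order at least $\Delta(kn)^{1/4}$.

## 5 Sample directions of arbitrary lengths

Without Assumption 2, one can make $K_Y$ arbitrarily small by shortening the forward steps in Example 5. Doing so increases $\|(D^Y)^\dagger\|$ and the sensitivity to noise. This section quantifies both costs for all sample sets with fewer than $2n$ spanning directions.

### 5.1 The gap and the conditioning of the sample set

**Theorem 13.** *Suppose that Assumption 1 holds and $k=2n-m\ge1$. Then*
$$\|K_Y\|\,\|(D^Y)^\dagger\|\ge\frac12\sqrt{\frac km}\ge\sqrt{\frac k{8n}} .$$
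*For all $1\le k\le n$, some poised sample set with $2n-k$ directions makes this product at most $\sqrt{k/(2n)}$.*

*Proof.* The last statement is Example 6(b). For the lower bound, write $D=D^Y$, and let $U$ be the invertible block diagonal matrix with blocks $\gamma(d^1),\dots,\gamma(d^m)$. Then $X=(D\otimes I_N)U(C^\top\otimes I_N)$. Put
$$G=X(D\otimes I_N)U^{-1}.$$
Since $DD^\dagger=I_n$, we have
$$I-G(D^\dagger\otimes I_N)=(D\otimes I_N)\,U\big((I_m-C^\top D)\otimes I_N\big)U^{-1}(D^\dagger\otimes I_N).$$
The matrix $C^\top D$ is idempotent of rank $n$, so the right-hand side has rank at most $(m-n)N$. Thus $G(D^\dagger\otimes I_N)$ acts as the identity on a subspace of dimension at least $kN$, and
$$kN\le\|G\|_F^2\,\|D^\dagger\|^2 .$$

With $s^i=d^i/\|d^i\|$, the $i$-th block column of $G$ is $\big(\sum_aT_as^i\otimes\gamma_a\big)\gamma(s^i)$. The matrix $\gamma(s^i)$ is orthogonal, so by (5) this block has squared Frobenius norm at most $4N\|K_Y\|^2$. Hence $\|G\|_F^2\le4mN\|K_Y\|^2$, and the result follows. ∎

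**Remark 14.** Theorem 13 shows that $K_Y\ne0$ whenever Assumption 1 holds and $m<2n$. By (2), the MN Hessian is then unbounded over linear functions. Thus the bound on $\|\nabla f\|$ used in [3, Sec. 3.2] cannot be dropped on any such set.

It also limits the reweighting proposed in [3, Sec. 6]. Scale a fixed set of this kind by $\Delta\to0$. By (2), the largest relative gradient error on linear functions is
$$\frac{w\|K_Y\|^2}{1+w\|K_Y\|^2}.$$
This is $\mathcal O(\Delta)$, as full linearity requires, if and only if $w=\mathcal O(1/\Delta)$.

### 5.2 Noisy function values

For $\lambda\in\mathbb R^m$, write $\Phi(\lambda)=\sum_i\lambda_id^i(d^i)^\top$. In the next lemma, the weights $\lambda(z)$ need not depend linearly on $z$. This is what allows us to treat nonlinear methods.

**Lemma 15.** *Let $k=2n-m\ge1$. Suppose that for every unit vector $z$ there is $\lambda(z)\in\mathbb R^m$ with*
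$$D^Y\lambda(z)=z\qquad\text{and}\qquad\|\lambda(z)\|_1\,\|\Phi(\lambda(z))\|_F\le\omega .$$
*Then $\omega\ge\sqrt{k/3}$.*

*Proof.* Put $\mu(z)=\|\lambda(z)\|_1\lambda(z)$, so that $\|\Phi(\mu(z))\|_F\le\omega$. The Cauchy–Schwarz inequality gives
$$1=\Big(\sum_i\lambda_i(z)\,z^\top d^i\Big)^2\le\sum_i|\mu_i(z)|\,(z^\top d^i)^2. \tag{11}$$
For a finitely supported distribution $\pi$ on the unit sphere, define $\rho_i(\pi)=(\mathbb E_\pi\,\mu_i(z)^2)^{1/2}$. Each $\rho_i$ is concave in $\pi$, so the set
$$\mathcal S=\{S\in S_n(\mathbb R):S\preceq\Phi(\rho(\pi))\text{ for some }\pi\}$$
is convex.

Fix $0<\theta<1/\sqrt3$. We claim that $\theta I_n\in\mathcal S$. Otherwise, there is a symmetric $\Sigma\ne0$ with $\mathrm{tr}(\Sigma S)\le\theta\,\mathrm{tr}(\Sigma)$ for all $S\in\mathcal S$. Since $\mathcal S$ is closed under subtracting positive semidefinite matrices, $\Sigma\succeq0$. Normalize $\mathrm{tr}(\Sigma)=1$.

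Write $\Sigma=\sum_j\sigma_jv^j(v^j)^\top$ with orthonormal $v^j$. Let $\pi$ be the law of the unit vector $z=\sum_j\pm\sqrt{\sigma_j}\,v^j$, with independent uniform signs. Expanding the fourth power gives $\mathbb E(z^\top d)^4\le3(d^\top\Sigma d)^2$. Taking expectations in (11) and using the Cauchy–Schwarz inequality, we get
$$1\le\sqrt3\sum_i\rho_i(\pi)\,(d^i)^\top\Sigma d^i=\sqrt3\,\mathrm{tr}\big(\Sigma\,\Phi(\rho(\pi))\big)\le\sqrt3\,\theta<1 .$$
This contradiction proves the claim.

Now fix $\pi$ with $S:=\Phi(\rho(\pi))\succeq\theta I_n$, and discard the indices with $\rho_i=0$. Apply Lemma 7 with
$$u^i=v^i=\sqrt{\rho_i}\,S^{-1/2}d^i,\qquad s^i=\Big(\sqrt{\pi(z)}\,\mu_i(z)/\rho_i\Big)_{z\in\operatorname{supp}\pi}.$$
It gives
$$k\le\mathbb E_\pi\big\|S^{-1/2}\Phi(\mu(z))S^{-1/2}\big\|_F^2\le\omega^2/\theta^2 .$$
Let $\theta\to1/\sqrt3$. ∎

**Theorem 16.** *Let $n\le m<2n$ and $L,\epsilon>0$. Consider all deterministic, possibly adaptive, methods that estimate $\nabla f(x^0)$ from values at $x^0$ and at no more than $m$ other points of $\mathbb R^n$. Each value may have an error of modulus at most $\epsilon$. Let $\mathcal E$ be the infimum, over these methods, of the worst-case Euclidean error on quadratics with $\|\nabla^2f\|_F\le L$. Then*
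$$(2n-m)^{1/4}\sqrt{L\epsilon}\ \le\ \mathcal E\ \le\ 2\,(2n-m)^{1/4}\sqrt{L\epsilon}.$$

*Proof.* For the upper bound, use forward differences with step $h$ in $k$ coordinates and central differences with step $h'$ in the others. The error is at most
$$\frac{Lh}2+\frac{2\epsilon\sqrt k}h+\frac{\epsilon\sqrt{n-k}}{h'} .$$
Take $h=2k^{1/4}\sqrt{\epsilon/L}$ and let $h'\to\infty$.

For the lower bound, take a method with finite worst-case error $e$ and answer every query with zero. Let $Y$ be the resulting sample set. Using fewer than $m$ directions only strengthens the conclusion below.

If $\|H\|_F\le L$ and $|q_{\alpha,H}|\le\epsilon$ on $Y$, then both $\pm q_{\alpha,H}$ are consistent with the answers. Hence $\|\alpha\|\le e$. These constraints are strictly feasible at $(\alpha,H)=(0,0)$. Convex duality therefore gives, for every unit vector $z$,
$$e\ \ge\ \max_{\substack{\|H\|_F\le L\\ |q_{\alpha,H}|\le\epsilon\text{ on }Y}}z^\top\alpha\ =\ \min_{D^Y\lambda=z}\Big(\epsilon\|\lambda\|_1+\frac L2\|\Phi(\lambda)\|_F\Big).$$
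By the arithmetic–geometric mean inequality, Lemma 15 applies with $\omega=e^2/(2L\epsilon)$. Thus $e^2\ge2L\epsilon\sqrt{k/3}\ge L\epsilon\sqrt k$. ∎

## 6 Conclusion

We determined how closely the coincidence of the MN and MFN models found in [3] can be approximated with $2n-k$ spanning directions. For directions of common length, the least mean-square gap and all its minimizers are known exactly, and the least worst-case gap has order $\Delta(k/n)^{1/4}$. Allowing different lengths, at fixed $\|(D^Y)^\dagger\|$, changes the exponent to $1/2$. The same arguments limit the accuracy of QS gradients that are exact on linear functions, and of adaptive gradient estimates.

Two questions remain. The first is the best constant in Theorem 11, which we have located within a factor of $2\sqrt2$. The second is whether the exponent $1/4$ persists for directions of different lengths when the set is uniformly well poised for MFN interpolation. Example 6(b) does not settle this, since it uses points close to $x^0$.
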